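\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal{I}}

\title{The Matching Markets in Which the Strongly Stable Matchings Form the Strong Core for All Responsive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamiyama proved three relations for many-to-one markets with ties, responsive preferences, and matroid constraints: weakly stable matchings lie in the weak core, the strongly stable matchings form the strong core, and the super-stable matchings form the super core.
We determine how far this result extends when the market is an arbitrary simple graph and every agent has an arbitrary downward-closed constraint.
The three relations hold for all responsive preferences if and only if every constraint is a matroid and the market has no cycle of a kind that we call critical.
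For matroids given by independence oracles, this can be tested in polynomial time.
For matroid constraints, we also characterize the markets in which each set of stable matchings is contained in the corresponding core for all responsive preferences.
Recognizing these markets is coNP-complete, even for bipartite graphs with capacities at most two.
\end{abstract}

\section{Introduction}

A matching is stable in the sense of Gale and Shapley~\cite{GS} if no pair of agents wants to deviate from it, and it is in the core if no coalition can do better on its own.
Stability can be checked pair by pair, whereas the core refers to exponentially many coalitions.
It is therefore useful to know in which markets the two concepts agree.

When preferences contain ties, each concept has three versions.
Irving~\cite{Irving} defined weak stability, strong stability, and super-stability.
They exclude pairs in which no agent loses and, respectively, both agents gain, at least one gains, or nobody has to gain.
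The same distinction for coalitions gives the weak core, the strong core, and the super core.
Bonifacio, Juarez, Neme, and Oviedo~\cite{BJNO} studied many-to-one markets with capacities and responsive preferences.
They proved that weakly stable matchings lie in the weak core, that the strongly stable matchings form the strong core, and that the super-stable matchings form the super core.
Kamiyama~\cite{K24} extended these three relations to hospitals with matroid constraints.

Both papers assume that the market has two sides and that every agent on one side has at most one partner.
Some assumption is needed.
In many-to-many markets, stability and the core diverge even without ties~\cite{Blair,Sotomayor}, and Bir\'o and Cs\'aji~\cite{BC} proved that testing membership in the strong core is coNP-complete.

In this paper, we replace these assumptions by a necessary and sufficient condition.
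We allow any simple graph and any downward-closed constraint at each agent.
Say that a cycle is \emph{pinched} at an agent if this agent cannot hold both of its edges on the cycle.
Call a cycle \emph{critical} if it is pinched at exactly one agent, or if it is pinched nowhere and one of its edges lies in a minimal infeasible set of one of its ends.
Our main result (Theorem~\ref{thm:main}) is that the three relations hold for all responsive preferences if and only if all the constraints are matroids and no cycle is critical.
In a many-to-one market, every cycle is pinched at two or more doctors, so the theorems of \cite{K24} are a special case.
The condition remains necessary if only strict additive preferences are allowed.
It remains sufficient for all strictly increasing, ordinally concave preferences.

For matroid constraints, we also settle each inclusion separately.
Each of the three notions of stability implies membership in its core for all responsive preferences exactly when a smaller family of cycles is absent (Theorem~\ref{thm:incl}).
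The weak core consists of weakly stable matchings for all responsive preferences exactly when nobody can have two partners (Theorem~\ref{thm:weak}).
Given independence oracles for the matroids, critical cycles can be detected in polynomial time.
In contrast, the condition in Theorem~\ref{thm:incl} is coNP-complete to test (Theorem~\ref{thm:alg}).

Apart from \cite{K24}, the closest work is that of Westkamp~\cite{Westkamp}.
For supply chain networks with capacities and strict preferences satisfying substitutability conditions, he characterized by acyclicity conditions when chain stable outcomes lie in the core and when they form the core.
The idea that these relations are governed by the constrained agents on cycles is his, and our conditions are close to his for two-sided markets with capacities.
Bando and Hirai~\cite{BH} gave results of a similar kind for multilateral matching.
Our results differ in covering ties, non-bipartite graphs, and constraints other than capacities.
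Moreover, our necessity proofs use only additive preferences in which every edge is acceptable, and we determine the complexity of the conditions.

\section{Preliminaries}

We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$, with the convention $X+\emptyset=X-\emptyset=X$.
For a positive integer $k$, let $[k]:=\{1,\dots,k\}$.

\subsection{Matroids}

An \emph{independence system} on a finite set $U$ is a family $\I$ of subsets of $U$ that contains $\emptyset$ and is closed under taking subsets.
Its members are \emph{independent}, and the other subsets are \emph{dependent}.
As in \cite{K24}, we always assume that singletons are independent.
The system is a \emph{matroid} if, whenever $I,J\in\I$ and $|I|<|J|$, some $e\in J\setminus I$ satisfies $I+e\in\I$.

We use the following standard facts about matroids (see \cite{Oxley}).
The \emph{rank} of $X\subseteq U$ is the common size of its maximal independent subsets, and $X$ \emph{spans} $e$ if $X+e$ has the same rank as $X$.
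If $X$ spans every element of $Y$ and $Y$ spans $e$, then $X$ spans $e$.
A \emph{circuit} is a minimal dependent set.
If $I$ is independent and $I+e$ is dependent, then $I+e$ contains a unique circuit ${\sf K}(e,I)$, and $I+e-f$ is independent if and only if $f\in{\sf K}(e,I)$.
An element $e$ is a \emph{coloop} if it lies in no circuit or, equivalently, if $I+e\in\I$ for all $I\in\I$.
Two elements are \emph{parallel} if they form a circuit.
Being equal or parallel is an equivalence relation, whose classes are the \emph{parallel classes}.

\subsection{Setting}

Let $G=(V,E)$ be a finite simple graph, not necessarily bipartite.
For $F\subseteq E$ and $v\in V$, let $F(v)$ be the set of edges of $F$ incident to $v$.
A \emph{market} consists of $G$ and an independence system $\I_v$ on $E(v)$ for each $v\in V$.
It is a \emph{matroid market} if every $\I_v$ is a matroid.
If $\I_v$ consists of the sets of size at most $c$, then $v$ has \emph{capacity} $c$.
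A \emph{matching} is a set $\mu\subseteq E$ with $\mu(v)\in\I_v$ for all $v\in V$.

A \emph{profile} assigns to each $v\in V$ a complete and transitive relation $\succsim_v$ on $\I_v$, with strict part $\succ_v$ and symmetric part $\sim_v$.
It is \emph{responsive} if the following hold for all $v\in V$ and $I\in\I_v$.
\begin{description}
\item[(R1)] $I\succ_v I-e$ for every $e\in I$.
\item[(R2)] If $e\notin I$, $f\in I$, and $I+e-f\in\I_v$, then $I+e-f\succsim_v I$ if and only if $\{e\}\succsim_v\{f\}$.
\end{description}
Applying (R2) also to $I+e-f$ shows that the same equivalence holds for $\succ_v$ and for $\sim_v$.
The model of \cite{K24} is that of a bipartite matroid market with a responsive profile in which all the vertices on one side have capacity one.

A profile is \emph{strict} if no vertex is indifferent between distinct sets.
It is \emph{additive} if each vertex gives positive weights to its edges and compares sets by total weight.
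Additive profiles are responsive.
A vertex has \emph{lexicographic} preferences if it lists its edges in some order and gives weight $2^{-i}$ to the $i$th edge.
Of two distinct sets, it then prefers the one that contains the first edge of their symmetric difference.
We describe a list by its initial blocks.
For example, the list $(A,e,\mu(v))$ starts with the edges of $A$, continues with $e$ and then with the edges of $\mu(v)$ not yet listed, and ends with all the other edges of $E(v)$.
The order within each block is arbitrary.

Our positive results hold for a wider class of profiles.
We call a profile \emph{concave} if it satisfies (R1) and the following condition, known as ordinal concavity~\cite{YHKY} (see also \cite{MS}).
\begin{description}
\item[(X)] For all $v\in V$, $I,J\in\I_v$, and $e\in J\setminus I$, there is $f\in(I\setminus J)\cup\{\emptyset\}$ such that (i) $I+e-f\succ_v I$, or (ii) $J-e+f\succ_v J$, or (iii) $I+e-f\sim_v I$ and $J-e+f\sim_v J$.
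\end{description}
Each comparison in (X) includes the assertion that the sets compared are independent.

\subsection{Stable matchings}

Let $\mu$ be a matching, let $e\in E\setminus\mu$, and let $v$ be an end of $e$.
The edge $e$ \emph{weakly blocks $\mu$ on $v$} if some $J\in\I_v$ with $e\in J\subseteq\mu(v)+e$ satisfies $J\succsim_v\mu(v)$.
It \emph{strongly blocks $\mu$ on $v$} if some such $J$ satisfies $J\succ_v\mu(v)$.
By (R1), it suffices to consider maximal $J$.
In a matroid, this is $\mu(v)+e$ if that set is independent, and otherwise it is $\mu(v)+e-f$ for some $f\in{\sf K}(e,\mu(v))-e$.
Hence, by (R2), these definitions agree with those of \cite{K24} in the model of that paper.

We define three sets of matchings.
\begin{itemize}
\item $\mu\in\mathcal{S}$ ($\mu$ is \emph{weakly stable}) if no edge of $E\setminus\mu$ strongly blocks $\mu$ on both ends.
\item $\mu\in\mathcal{SS}$ ($\mu$ is \emph{strongly stable}) if no edge of $E\setminus\mu$ strongly blocks $\mu$ on one end and weakly blocks it on the other.
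\item $\mu\in\mathcal{SSS}$ ($\mu$ is \emph{super-stable}) if no edge of $E\setminus\mu$ weakly blocks $\mu$ on both ends.
\end{itemize}
Thus $\mathcal{SSS}\subseteq\mathcal{SS}\subseteq\mathcal{S}$.

\subsection{Core}

A \emph{deviation} from a matching $\mu$ is a pair $(C,\sigma)$ of a set $C\subseteq V$ and a matching $\sigma$ with the following properties.
\begin{itemize}
\item Every edge of $\sigma$ with an end in $C$ has both ends in $C$.
\item $\sigma(v)\succsim_v\mu(v)$ for all $v\in C$, and $\sigma(v)\neq\mu(v)$ for some $v\in C$.
\end{itemize}
A vertex $v\in C$ \emph{gains} if $\sigma(v)\succ_v\mu(v)$.
The \emph{weak core} $\mathcal{C}$ consists of the matchings with no deviation in which all the vertices of $C$ gain.
The \emph{strong core} $\mathcal{C}_S$ consists of those with no deviation in which some vertex of $C$ gains.
The \emph{super core} $\mathcal{C}_{SS}$ consists of those with no deviation at all.
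These are the cores of \cite{BJNO,K24}, and $\mathcal{C}_{SS}\subseteq\mathcal{C}_S\subseteq\mathcal{C}$.

\subsection{Cycles}

Consider a matroid market.
Cycles have no repeated vertices and are identified with their edge sets.
A cycle $Q$ is \emph{pinched} at a vertex $v$ if $Q(v)\notin\I_v$.
\begin{itemize}
\item $Q$ is \emph{critical} if it has a vertex $u$ such that $Q$ is not pinched at any vertex other than $u$ and some edge of $Q(u)$ is not a coloop of $\I_u$.
\item $Q$ is \emph{saturable} if it is pinched nowhere and there are a cyclic numbering $v_1,\dots,v_k,v_{k+1}=v_1$ of its vertices and a matching $\mu\subseteq E\setminus Q$ such that the edges $e_i:=v_iv_{i+1}$ of $Q$ satisfy
$\mu(v_{i+1})+e_i\notin\I_{v_{i+1}}$ for all $i\in[k]$.
\end{itemize}
A cycle pinched at exactly one vertex is critical, so the first definition agrees with the one in the introduction.
Every saturable cycle is critical, because $e_1$ is not a coloop of $\I_{v_2}$.
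The converse fails, for example when $G$ is a cycle of length four with capacities $1,2,2,2$.

\subsection{Useful lemmas}

The first two lemmas take the place of the base exchange arguments of \cite{K24}.
The second is a form of the local optimality principle of discrete convex analysis (cf.~\cite{MS}).

\begin{lemma}\label{lem:concave}
In a matroid market, every responsive profile is concave.
\end{lemma}
\begin{proof}
Let $I,J\in\I_v$ and $e\in J\setminus I$.
If $I+e\in\I_v$, then (i) of (X) holds with $f=\emptyset$.
Otherwise, ${\sf K}(e,I)-e$ spans $e$, while $J-e$ does not.
Hence some $f\in{\sf K}(e,I)-e$ is not spanned by $J-e$.
Then $f\in I\setminus J$, and both $I+e-f$ and $J-e+f$ are independent.
By (R2), we have (i), (ii), or (iii) according as $\{e\}\succ_v\{f\}$, $\{f\}\succ_v\{e\}$, or $\{e\}\sim_v\{f\}$.
\end{proof}

\begin{lemma}\label{lem:local}
Let the profile be concave, and let $\mu,\sigma$ be matchings with $\sigma(v)\succsim_v\mu(v)$.
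Suppose that no edge of $\sigma(v)\setminus\mu$ strongly blocks $\mu$ on $v$.
Then $\sigma(v)\sim_v\mu(v)$, and every edge of $\sigma(v)\setminus\mu$ weakly blocks $\mu$ on $v$.
\end{lemma}
\begin{proof}
Put $I:=\mu(v)$ and $J:=\sigma(v)$.
Call a set \emph{best} if it is a most preferred independent subset of $I\cup J$.
Let $B$ be best, let $e\in B\setminus I$, and apply (X) to $I$, $B$, and $e$.
The hypothesis excludes (i), and the optimality of $B$ excludes (ii).
So (iii) holds.
This shows that $e$ weakly blocks $\mu$ on $v$, and that there is a best set with fewer elements outside $I$ than $B$.

Repeating the second conclusion gives a best subset of $I$.
By (R1), $I$ is best.
Since $J\succsim_v I$, we get $J\sim_v I$, and $J$ is best.
The first conclusion with $B=J$ finishes the proof.
\end{proof}

The next lemma is used to analyze the profiles that we construct.

\begin{lemma}\label{lem:weights}
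Let the profile be additive, and let $\mu$ be a matching.
\begin{enumerate}
\item[(1)] Let $I\subseteq\mu(v)$ and $e\in E(v)\setminus\mu$.
If $I+e\notin\I_v$ and $v$ gives $e$ a smaller weight than every edge of $I$, then $e$ does not weakly block $\mu$ on $v$.
\item[(2)] Suppose that $v$ has lexicographic preferences and that $\sigma(v)\succsim_v\mu(v)$ for a matching $\sigma$.
Then every edge of $\mu(v)\setminus\sigma$ is preceded in the list of $v$ by an edge of $\sigma(v)\setminus\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) An independent set $J$ with $e\in J\subseteq\mu(v)+e$ omits an edge of $I$, so it weighs less than $\mu(v)$.
(2) If $\sigma(v)\ne\mu(v)$, the first edge of their symmetric difference lies in $\sigma(v)$.
\end{proof}

\section{Results}

We first determine when stability implies membership in the core.

\begin{theorem}\label{thm:incl}
For a matroid market, the following statements are equivalent.
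\begin{enumerate}
\item[(a)] $\mathcal{S}\subseteq\mathcal{C}$ for every responsive profile.
\item[(b)] $\mathcal{SS}\subseteq\mathcal{C}_S$ for every responsive profile.
\item[(c)] $\mathcal{SSS}\subseteq\mathcal{C}_{SS}$ for every responsive profile.
\item[(d)] There is no saturable cycle.
\end{enumerate}
If (d) holds, then the three inclusions hold for every concave profile.
\end{theorem}
\begin{proof}
Suppose that one of the inclusions fails for a concave profile, and let a matching $\mu$ and a deviation $(C,\sigma)$ witness this.
We find a saturable cycle.
Let $W$ be the set of vertices $v\in C$ such that some edge of $\sigma(v)\setminus\mu$ strongly blocks $\mu$ on $v$.
For each $v\in W$, fix such an edge $e_v$, and let $t(v)\in C$ be its other end.
In all three cases $\mu\in\mathcal{S}$, so $e_v$ does not strongly block $\mu$ on $t(v)$.
We claim that $W\neq\emptyset$ and $t(W)\subseteq W$.

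If the first inclusion fails, then all the vertices of $C$ gain, and Lemma~\ref{lem:local} gives $W=C$.
In the other two cases, $\mu\in\mathcal{SS}$.
Hence $e_v$ does not weakly block $\mu$ on $t(v)$, and Lemma~\ref{lem:local} gives $t(v)\in W$.
If the second inclusion fails, then some vertex gains, and it belongs to $W$ by the same lemma.
If the third fails, take $v\in C$ with $\sigma(v)\neq\mu(v)$.
By (R1), there is an edge $e\in\sigma(v)\setminus\mu$.
Since $\mu\in\mathcal{SSS}$, the edge $e$ fails to weakly block $\mu$ on one of its ends, and this end belongs to $W$ by Lemma~\ref{lem:local}.
This proves the claim.

Iterating $t$, we find distinct $v_1,\dots,v_k\in W$ with $t(v_i)=v_{i+1}$ for all $i\in[k]$, where $v_{k+1}=v_1$.
Clearly $k\ge2$.
If $k=2$, then $e_{v_1}=e_{v_2}$ because $G$ is simple, and this edge strongly blocks $\mu$ on both ends.
So $k\ge3$, and the edges $e_{v_i}$ form a cycle $Q\subseteq\sigma\setminus\mu$.
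It is pinched nowhere because $\sigma$ is a matching.
Since $e_{v_i}$ does not strongly block $\mu$ on $v_{i+1}$, (R1) implies that $\mu(v_{i+1})+e_{v_i}$ is dependent.
Thus $Q$ is saturable.
This proves the last sentence of the theorem and, by Lemma~\ref{lem:concave}, that (d) implies (a), (b), and (c).

The converse follows the pattern of known examples such as \cite[Example~1]{BC}.
Let $Q$ be saturable, with $v_i$, $e_i$, and $\mu$ as in the definition.
We may assume that $\mu$ is maximal among the matchings contained in $E\setminus Q$.
Consider the lexicographic profile in which $v_i$ has the list $(e_i,\mu(v_i))$ and every other vertex $x$ has the list $(\mu(x))$.
Every edge $e\notin\mu$ has an end $x$ such that $\mu(x)+e$ is dependent and $e$ comes after $\mu(x)$ in the list of $x$.
For $e=e_i$ this end is $v_{i+1}$, and for $e\notin Q$ it exists by maximality.
By Lemma~\ref{lem:weights}(1), $\mu\in\mathcal{SSS}$.
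On the other hand, $(\{v_1,\dots,v_k\},Q)$ is a deviation in which every $v_i$ gains, because it obtains its first edge $e_i\notin\mu$.
Hence $\mu\in\mathcal{SSS}\setminus\mathcal{C}$, and (a), (b), and (c) all fail.
\end{proof}

The inclusion $\mathcal{S}\subseteq\mathcal{C}$ is an equality in one-to-one markets but can be proper in many-to-one markets~\cite{BJNO}.
In fact, one agent who can have two partners is enough to destroy the reverse inclusion.

\begin{theorem}\label{thm:weak}
In a matroid market, $\mathcal{C}\subseteq\mathcal{S}$ holds for every responsive profile if and only if no $\I_v$ contains a set of size two.
\end{theorem}
\begin{proof}
Suppose that no $\I_v$ contains a set of size two.
If $e=uv$ strongly blocks $\mu$ on both ends, then $(\{u,v\},\{e\})$ is a deviation in which both vertices gain.

Conversely, let $\{e,g\}\in\I_u$, where $e=uv$ and $g=uw$ are distinct.
Let $\mu$ be a maximal matching subject to $g\in\mu\subseteq E-e$.
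For $x\in\{u,v\}$, put $f_x:=\emptyset$ if $\mu(x)+e\in\I_x$, and otherwise choose $f_x\in{\sf K}(e,\mu(x))\setminus\{e,g\}$.
This is possible since $\{e,g\}\in\I_u$ and $\{e\}\in\I_v$.
Give $x\in\{u,v\}$ the list $(\mu(x)-f_x,e,\mu(x))$, and give every other vertex $x$ the list $(\mu(x))$.
Then $e$ strongly blocks $\mu$ on both ends, so $\mu\notin\mathcal{S}$.

Suppose that all the vertices of $C$ gain in a deviation $(C,\sigma)$.
By Lemma~\ref{lem:weights}(2), for each $x\in C$, either $\mu(x)\subseteq\sigma(x)$, or $x\in\{u,v\}$, $f_x\ne\emptyset$, and $\mu(x)+e-f_x\subseteq\sigma(x)$.
In the latter case, $\mu(x)+e-f_x$ spans the same edges as $\mu(x)$.
Hence any edge of $\sigma\setminus(\mu+e)$ with its ends in $C$ could be added to $\mu$, so by maximality there is none.
A vertex that gains must receive an edge outside $\mu$, and therefore $C=\{u,v\}$.
But $g\in\mu(u)-f_u\subseteq\sigma(u)$ forces $w\in C$, a contradiction.
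Thus $\mu\in\mathcal{C}$.
\end{proof}

We now state the main result.
Notice that it does not assume that the constraints are matroids.

\begin{theorem}\label{thm:main}
For a market, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal{S}\subseteq\mathcal{C}$, $\mathcal{SS}=\mathcal{C}_S$, and $\mathcal{SSS}=\mathcal{C}_{SS}$ for every responsive profile.
\item[(b)] $\mathcal{SS}=\mathcal{C}_S$ for every strict additive profile.
\item[(c)] $\mathcal{SSS}=\mathcal{C}_{SS}$ for every strict additive profile.
\item[(d)] The market is a matroid market with no critical cycle.
\end{enumerate}
If (d) holds, then the three relations in (a) hold for every concave profile.
\end{theorem}

As observed in \cite{BC}, a blocking pair may fail to give a deviation when a partner who has to be dropped stays connected to the pair through third parties.
The following notion isolates this situation.
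A \emph{trap} is a tuple $(F,u,e,f)$ of a set $F\subseteq E$, a vertex $u$, and distinct edges $e,f\in F(u)$ such that
\begin{itemize}
\item $F-e$ and $F-f$ are matchings, but $F(u)\notin\I_u$, and
\item $f$ lies on a cycle contained in $F$.
\end{itemize}
The necessity of (d) follows from three lemmas about traps.

\begin{lemma}\label{lem:trap}
If a market has a trap, then $\mathcal{C}_{SS}\not\subseteq\mathcal{S}$ for some lexicographic profile.
\end{lemma}
\begin{proof}
Let $(F,u,e,f)$ be a trap with $e=uv$ and $f=uw$.
The vertices $u,v,w$ are distinct.
Put $A:=F-e-f$, and let $\mu$ be a maximal matching subject to $F-e\subseteq\mu\subseteq E-e$.
Give $x\in\{u,v\}$ the list $(A(x),e,\mu(x))$, and give every other vertex $x$ the list $(\mu(x))$.
For $x\in\{u,v\}$, the set $A(x)+e$ is independent and is preferred to $\mu(x)$.
Hence $\mu\notin\mathcal{S}$.

Suppose that $(C,\sigma)$ is a deviation from $\mu$.
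The only edge outside $\mu$ that precedes an edge of $\mu$ in some list is $e$, and it precedes no edge of $A$.
By Lemma~\ref{lem:weights}(2), every $x\in C$ satisfies
\begin{equation}\label{eq:keep}
A(x)\subseteq\sigma(x),\qquad\text{and}\qquad \mu(x)\subseteq\sigma(x)\ \text{ if } e\notin\sigma(x).
\end{equation}

First assume that $e\notin\sigma(x)$ for all $x\in C$.
Since $\sigma(x)\neq\mu(x)$ for some $x\in C$, \eqref{eq:keep} gives an edge $g\in\sigma\setminus(\mu+e)$ with both ends in $C$.
By \eqref{eq:keep} again, $\mu+g$ is a matching, contrary to the maximality of $\mu$.

Hence $e\in\sigma$ and $u,v\in C$.
By \eqref{eq:keep}, every edge of $A+e=F-f$ with an end in $C$ belongs to $\sigma$, and so has both ends in $C$.
Since $F-f$ contains a path from $u$ to $w$, we get $w\in C$.
As $e$ is not incident to $w$, we have $f\in\mu(w)\subseteq\sigma(w)$.
But then $\sigma(u)$ contains the dependent set $F(u)$, a contradiction.
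Thus $\mu\in\mathcal{C}_{SS}$.
\end{proof}

\begin{lemma}\label{lem:nonmatroid}
If a market has no trap and some $\I_v$ is not a matroid, then $\mathcal{SSS}\not\subseteq\mathcal{C}_S$ for some strict additive profile.
\end{lemma}
\begin{proof}
Choose $I,J\in\I_v$ such that $|I|<|J|$ and $I+y\notin\I_v$ for every $y\in Y:=J\setminus I$.
Since $G$ is simple, $I$ and $J$ are matchings.
Let $\mu$ be a maximal matching containing $I$.
Then $\mu\cap Y=\emptyset$.
Let $Z$ be the set of ends of the edges of $Y$, so that $v\in Z$.

At $v$ we use the weights that classically show the failure of the greedy algorithm on a non-matroid (see \cite{Oxley}).
Fix $0<\varepsilon<1/|E(v)|$.
The vertex $v$ gives weight $1+\varepsilon$ to the edges of $I$, weight $1$ to those of $Y$, weight $\varepsilon$ to those of $\mu(v)\setminus I$, and weight $\varepsilon/2$ to the rest.
The weight of $\mu(v)$ is $|I|+\varepsilon|\mu(v)|<|J|$, so $J\succ_v\mu(v)$.
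Perturb these weights so that the preferences of $v$ become strict and all strict inequalities between weights of sets are preserved.
Give each $x\in Z-v$ lexicographic preferences with the list $(vx,\mu(x))$, and give each $x\notin Z$ the list $(\mu(x))$.

By Lemma~\ref{lem:weights}(1) applied to $I$, no edge of $Y$ weakly blocks $\mu$ on $v$.
By maximality, each edge $e\notin\mu\cup Y$ has an end $x$ with $\mu(x)+e\notin\I_x$, and by the same lemma it does not weakly block $\mu$ on $x$.
Hence $\mu\in\mathcal{SSS}$.

Let $\sigma$ be a maximal matching subject to $J\subseteq\sigma\subseteq\mu\cup Y$.
Let $C$ be the vertex set of the component of $(V,\sigma)$ containing $v$.
Then $Z\subseteq C$, and $\sigma(x)\succ_x\mu(x)$ for all $x\in Z$.
To prove $\mu\notin\mathcal{C}_S$, it suffices to show that $\sigma(x)=\mu(x)$ for every $x\in C\setminus Z$.

For such $x$ we have $\sigma(x)\subseteq\mu(x)$.
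Suppose that there is an edge $f=xu\in\mu\setminus\sigma$.
By the maximality of $\sigma$, the set $\sigma+f$ is not a matching.
Since $\sigma(x)+f\subseteq\mu(x)$, it follows that $\sigma(u)+f\notin\I_u$.
This set is therefore not contained in $\mu(u)$, so $u\in Z\subseteq C$.
Thus $f$ lies on a cycle $Q\subseteq\sigma+f$.
Since $f\notin Y$, the cycle $Q$ contains at most one edge of $Y(u)$.
Write $Y(u)=\{y_1,\dots,y_r\}$ with $y_2,\dots,y_r\notin Q$, and define
\[
F_j:=(\sigma+f)\setminus\{y_{j+1},\dots,y_r\}\qquad(0\le j\le r).
\]
Each $F_j$ is independent at every vertex other than $u$.
Moreover, $F_0(u)\subseteq\mu(u)$ is independent and $F_r(u)$ is dependent.
Take the least $j$ for which $F_j(u)$ is dependent.
Then $j\ge1$, so $Q\subseteq F_j$.
Both $F_j-y_j=F_{j-1}$ and $F_j-f\subseteq\sigma$ are matchings.
Hence $(F_j,u,y_j,f)$ is a trap, a contradiction.
\end{proof}

\begin{lemma}\label{lem:critical}
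A matroid market with a critical cycle has a trap.
\end{lemma}
\begin{proof}
Let $Q$ be a shortest critical cycle, and let $u$ be as in the definition.
Write $Q(u)=\{f,g\}$, where $f$ is not a coloop of $\I_u$.
If $Q$ is pinched at $u$, then $(Q,u,g,f)$ is a trap.
So assume that $Q$ is pinched nowhere.
Extend $\{g\}$ to a maximal independent subset $B$ of $E(u)-f$.
Since $f$ is not a coloop, $B$ spans $f$.
Let $K:={\sf K}(f,B)$.

We claim that no edge $c=uy\in K\setminus Q$ has its end $y$ on $Q$.
Otherwise, $c$ is a chord, and it forms two shorter cycles with the two paths of $Q$ between $u$ and $y$.
These cycles can be pinched only at $u$ and $y$.
They are not both pinched at the same vertex, since then $c$ would be parallel to both edges of $Q$ at that vertex, and $Q$ would be pinched there.
So one of the two cycles is pinched at no more than one vertex.
If it is pinched at exactly one vertex, it is critical.
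If it is pinched nowhere, it is critical because $c\in K$ is not a coloop of $\I_u$.
This contradicts the choice of $Q$ and proves the claim.

Put $F:=Q\cup K$, and choose $e\in K-f$.
By the claim, for every $x\neq u$, the set $F(x)$ equals $Q(x)$ or has one edge, so it is independent.
The set $F(u)=K+g$ is dependent, whereas $F(u)-f\subseteq B$ and $F(u)-e\subseteq B+f-e$ are independent.
Thus $(F,u,e,f)$ is a trap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b) and (c).
Assume (b) or (c).
Then $\mathcal{C}_{SS}\subseteq\mathcal{S}$ and $\mathcal{SSS}\subseteq\mathcal{C}_S$ for every strict additive profile.
By Lemma~\ref{lem:trap}, there is no trap.
By Lemma~\ref{lem:nonmatroid}, the market is a matroid market.
By Lemma~\ref{lem:critical}, it has no critical cycle.
Thus (d) holds.

Now assume (d).
By Lemma~\ref{lem:concave}, it remains to prove the three relations for a concave profile.
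Since saturable cycles are critical, Theorem~\ref{thm:incl} gives
$\mathcal{S}\subseteq\mathcal{C}$, $\mathcal{SS}\subseteq\mathcal{C}_S$, and $\mathcal{SSS}\subseteq\mathcal{C}_{SS}$.

Suppose that $e=u_1u_2\notin\mu$ weakly blocks a matching $\mu$ on both ends.
For $i\in[2]$, let $J_i$ be most preferred by $u_i$ among the independent sets with $e\in J_i\subseteq\mu(u_i)+e$.
By (R1), $J_i$ is a maximal independent subset of $\mu(u_i)+e$.
Hence $J_i=\mu(u_i)+e-f_i$, where either $f_i=\emptyset$ or $f_i\in{\sf K}(e,\mu(u_i))-e$.
Put $\sigma:=\mu+e-f_1-f_2$.
Since $G$ is simple, $\sigma(u_i)=J_i$ for $i\in[2]$, and $\sigma(x)\subseteq\mu(x)$ for every other vertex $x$.
So $\sigma$ is a matching.
Let $C$ be the vertex set of the component of $(V,\sigma)$ containing $e$.

Suppose that $f_i=u_iw$ for some $i\in[2]$ and $w\in C$.
Then $f_i$ lies on a cycle contained in $\sigma+f_i$.
Since $w\notin\{u_1,u_2\}$, we have $\sigma(w)+f_i\subseteq\mu(w)$, so this cycle is not pinched at any vertex other than $u_i$.
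As $f_i$ lies in a circuit of $\I_{u_i}$, the cycle is critical, contrary to (d).

Therefore $\sigma(x)=\mu(x)$ for all $x\in C\setminus\{u_1,u_2\}$, and $(C,\sigma)$ is a deviation from $\mu$.
This proves $\mathcal{C}_{SS}\subseteq\mathcal{SSS}$.
If, in addition, $e$ strongly blocks $\mu$ on $u_i$, then $u_i$ gains.
This proves $\mathcal{C}_S\subseteq\mathcal{SS}$.
\end{proof}

In a matroid market, Lemmas~\ref{lem:trap} and~\ref{lem:critical} show that (d) already follows if one of the inclusions $\mathcal{C}_S\subseteq\mathcal{SS}$ and $\mathcal{C}_{SS}\subseteq\mathcal{SSS}$ holds for all lexicographic profiles.
Thus Theorems~\ref{thm:incl}--\ref{thm:main} characterize all six inclusions between a set of stable matchings and its core in matroid markets.

We illustrate condition (d).
For capacity constraints, it says that each cycle either has at least two vertices of capacity one, or has only vertices whose capacity is at least their degree.
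For an example with arbitrary matroids, divide $V$ into doctors of capacity one and hospitals.
Suppose that the hospitals induce a forest and that each doctor is adjacent to at most one hospital in each tree of this forest.
Edges between doctors are unrestricted.
Then every cycle contains two doctors, so (d) holds.
The model of \cite{K24} is the case with no edges between hospitals and none between doctors.

We close with the computational side of these results.

\begin{theorem}\label{thm:alg}
\leavevmode
\begin{enumerate}
\item[(1)] For a matroid market given by independence oracles, one can decide in polynomial time whether the statements of Theorem~\ref{thm:main} hold.
\item[(2)] For bipartite markets with capacities at most two, deciding whether the statements of Theorem~\ref{thm:incl} hold is coNP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We use a reduction to perfect matching of the kind known for paths avoiding forbidden transitions (cf.~\cite{Szeider}).
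Parallel classes and coloops can be computed with polynomially many oracle calls.
For each vertex $u$ and each $f\in E(u)$ that is not a coloop of $\I_u$, we test whether some cycle through $f$ is not pinched at any vertex other than $u$.
Divide $E(u)$ into the two classes $\{f\}$ and $E(u)-f$, and divide every other $E(x)$ into its parallel classes.
The required cycle exists if and only if there is a set $F\subseteq E$ containing $f$ such that every $F(x)$ is empty or consists of two edges from different classes.
Indeed, such a set is a union of vertex-disjoint cycles.

Build a graph $G'$ as follows.
For each edge $e=xy$, create nodes $e_x$ and $e_y$, and join them unless $e=f$.
For each vertex $x$, create adjacent nodes $x'$ and $x''$.
For each class $P$ at $x$, create adjacent nodes $a_{x,P}$ and $b_{x,P}$, join $a_{x,P}$ to $e_x$ for all $e\in P$, and join $b_{x,P}$ to $x'$ and $x''$.

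Given a perfect matching of $G'$ in the usual sense, let $F$ consist of the edges $e=xy$ for which $e_x$ is not matched to $e_y$.
Then $f\in F$.
A class $P$ at $x$ contains at most one edge of $F$, and it contains one exactly when $b_{x,P}$ is matched to $x'$ or $x''$.
This happens for zero or two classes at $x$, so $F$ is as required.
Conversely, given $F$, match $e_x$ to $e_y$ for each $e=xy\notin F$, and match $e_x$ to $a_{x,P}$ for each $e\in F\cap P$.
If $F(x)$ meets the classes $P$ and $R$, match $b_{x,P}$ to $x'$ and $b_{x,R}$ to $x''$.
The remaining nodes are covered by edges $a_{x,P}b_{x,P}$ and $x'x''$.
Hence at most $2|E|$ runs of Edmonds' algorithm~\cite{Edmonds} suffice.

(2) A saturable cycle together with its matching $\mu$ is a certificate that can be checked in polynomial time, so the problem is in coNP.
For hardness, we adapt the reduction for paths with forbidden pairs~\cite{GMO}.
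Take an instance of 3SAT with $m\ge3$ clauses, each having three occurrences of literals.
Two distinct occurrences \emph{conflict} if they are in the same clause or their literals are complementary.

We first construct a graph $H$.
Create vertices $s_1,\dots,s_m$, and put $s_{m+1}:=s_1$.
For each occurrence $a$ in the $j$th clause, add a path $P_a$ from $s_j$ to $s_{j+1}$ with new inner vertices.
Its length is $2t+2$, where $t$ is the number of occurrences that conflict with $a$.
Name its $t$ inner vertices in even positions $p_{a,b}$, one for each occurrence $b$ that conflicts with $a$.
All the vertices of $H$ have capacity two.

To obtain $G$, we add vertices of capacity one.
For each conflicting pair $\{a,b\}$, add a vertex $r_{ab}$ adjacent to $p_{a,b}$ and $p_{b,a}$.
Then attach one new leaf to each $p_{a,b}$, and two new leaves to every other vertex of $H$.
Each vertex of $H$ now has exactly two edges outside $H$.
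The graph $G$ is bipartite, with all the vertices $s_j$ and $p_{a,b}$ on the same side.

A cycle $Q$ is saturable if and only if it lies in $H$ and some matching $\mu\subseteq E\setminus Q$ has two edges at every vertex of $Q$.
Suppose that such $Q$ and $\mu$ exist.
If $p_{a,b}$ is on $Q$, then both of its edges in $H$ belong to $Q$, so $\mu$ joins it to $r_{ab}$.
Since $r_{ab}$ has capacity one, $Q$ does not contain both $P_a$ and $P_b$ for a conflicting pair $\{a,b\}$.
A cycle of $H$ consists of two paths of the same clause or of one path from each clause, so $Q$ is of the second kind.
It selects a literal from every clause, and no two selected literals are complementary.
Thus the formula is satisfiable.

Conversely, given a satisfying assignment, choose a true occurrence in each clause, and let $Q$ be the union of their paths.
No two chosen occurrences conflict.
Hence the edges outside $H$ that have an end on $Q$ form a matching, and $Q$ is saturable.
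\end{proof}

In a matroid market with no critical cycle and a responsive profile, Theorem~\ref{thm:main} shows that $\mathcal{C}_S$ and $\mathcal{C}_{SS}$ depend only on the preferences over single edges.
Given these preferences and independence oracles, membership in either core can be tested in polynomial time.
Suppose, in addition, that $G$ is bipartite.
Kamiyama~\cite{K26} gave a polynomial-time algorithm that, for two matroids on the same ground set, each with a complete and transitive relation on the elements, decides whether a strongly stable common independent set exists, and likewise for super-stability.
Apply it to the direct sums of the matroids on the two sides, with the rankings of the agents on each side concatenated.
Each circuit lies in one summand, so the blocking edges are the same as ours.
Hence the non-emptiness of $\mathcal{C}_S$ and of $\mathcal{C}_{SS}$ can be decided in polynomial time in these markets.
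When critical cycles are allowed, deciding whether $\mathcal{C}_S\ne\emptyset$ is NP-hard even for bipartite markets with capacities at most two~\cite{BC}.

\begin{thebibliography}{99}

\bibitem{BH}
K.~Bando and T.~Hirai.
Stability and venture structures in multilateral matching.
\emph{Journal of Economic Theory}, 196:105292, 2021.

\bibitem{BC}
P.~Bir\'o and G.~Cs\'aji.
Strong core and Pareto-optimal solutions for the multiple partners matching problem under lexicographic preferences.
arXiv:2202.05484, 2022.

\bibitem{Blair}
C.~Blair.
The lattice structure of the set of stable matchings with multiple partners.
\emph{Mathematics of Operations Research}, 13:619--628, 1988.

\bibitem{BJNO}
A.~G. Bonifacio, N.~Juarez, P.~Neme, and J.~Oviedo.
Core and stability notions in many-to-one matching markets with indifferences.
\emph{International Journal of Game Theory}, 2024. arXiv:2203.16293.

\bibitem{Edmonds}
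J.~Edmonds.
Paths, trees, and flowers.
\emph{Canadian Journal of Mathematics}, 17:449--467, 1965.

\bibitem{GMO}
H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil.
On two problems in the generation of program test paths.
\emph{IEEE Transactions on Software Engineering}, SE-2:227--231, 1976.

\bibitem{GS}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{Irving}
R.~W. Irving.
Stable marriage and indifference.
\emph{Discrete Applied Mathematics}, 48:261--272, 1994.

\bibitem{K24}
N.~Kamiyama.
The set of stable matchings and the core in a matching market with ties and matroid constraints.
arXiv:2405.00342, 2024.

\bibitem{K26}
N.~Kamiyama.
Non-uniformly stable common independent sets.
arXiv:2601.11153, 2026.

\bibitem{MS}
K.~Murota and A.~Shioura.
Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization.
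\emph{Discrete Applied Mathematics}, 131:467--494, 2003.

\bibitem{Oxley}
J.~Oxley.
\emph{Matroid Theory}.
Oxford University Press, second edition, 2011.

\bibitem{Sotomayor}
M.~Sotomayor.
Three remarks on the many-to-many stable matching problem.
\emph{Mathematical Social Sciences}, 38:55--70, 1999.

\bibitem{Szeider}
S.~Szeider.
Finding paths in graphs avoiding forbidden transitions.
\emph{Discrete Applied Mathematics}, 126:261--273, 2003.

\bibitem{Westkamp}
A.~Westkamp.
Market structure and matching with contracts.
\emph{Journal of Economic Theory}, 145:1724--1738, 2010.

\bibitem{YHKY}
K.~Yokote, I.~E. Hafalir, F.~Kojima, and M.~B. Yenmez.
Rationalizing path-independent choice rules.
Preprint, 2024.

\end{thebibliography}

\end{document}
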